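# Randomizing Social Networks by Edge Switches: Sharp Spectral Bounds under a Degree Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to hide the links of a social network is to apply $k$ random edge switches before publishing it. For a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, Ying and Wu showed that no eigenvalue then moves by more than $2\min\{k,\Delta\}$. In this paper we find the true size of the perturbation when the $\Delta$ largest degrees sum to at most a small constant times $m$. For every such graph and every $k$, the randomized adjacency matrix lies within $O(\sigma_k+\log^2n)$ of an explicit deterministic matrix, in root mean square spectral norm, where $\sigma_k^2=(1-e^{-4k/m})\Delta$. When $\sigma_k\gg\log^2n$ this order is optimal for every such graph, and for regular graphs of degree $o(n)$ the distance is $(2+o(1))\sigma_k$. If rejected attempts count as steps and $k=O(m)$, an upper bound of the same order holds without the degree condition. When $k\le m$ and $\Delta^2/m$ is small, we also correct the randomized graph in polynomial time. The result is a weighted graph that discloses nothing further and preserves all adjacency and Laplacian eigenvalues up to a root mean square error $O(\sqrt{k\Delta/m}+\log^2n)$.

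## 1 Introduction

The links of a social network are often confidential, while its global structure is what analysts want to study. A data owner may therefore publish a randomized copy. We consider two versions of the standard strategy that keeps all degrees.

- *Rand Switch*. A switch replaces edges $ab,a'b'$ by non-edges $ab',a'b$ on four distinct vertices. We perform $k$ switches, each uniform among those available.
- *Lazy Switch*. At each of $k$ steps we draw two oriented edges independently and uniformly, and switch them if this is allowed.

Let $A$ and $\widetilde A$ be the adjacency matrices before and after randomization, and let $E=\widetilde A-A$. Ying and Wu [20, Result 1] proved that

$$|\widetilde\lambda_i-\lambda_i|\le\|E\|\le 2\min\Big\{k,\ \max_a\min\{d_a,n-1-d_a\}\Big\}.\tag{1.1}$$

This worst-case bound stops depending on $k$ after $\Delta$ switches, although hiding a constant fraction of the links takes order $m$ switches. They also proposed a heuristic, *Spctr Switch*, that steers two eigenvalues. They left tight bounds and a privacy analysis for spectrum preserving strategies open.

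Later work on switching mostly concerns its final state. Allen-Zhu et al. [1] showed that a random switch process turns regular graphs of at least logarithmic degree into expanders in $O(m)$ steps. Mixing times are bounded in [10, 11], and the spectrum of the uniform regular graph is studied in [5, 12, 14]. These results do not locate the spectrum while the original network is still visible. Sharp bounds for independent edge changes [2] do not apply, because each switch depends on the earlier ones. Differentially private mechanisms such as [7] give a stronger kind of protection, but they do not analyze switching.

### 1.1 Contribution

Let $J$ be the sum of the $\Delta$ largest degrees, and let $\kappa=J/2m$. The condition that $\kappa$ be small is taken from Gao and Ohapkin [8]. It holds for regular graphs up to a small linear degree and, with high probability, for independent power-law degrees with exponent above 2. Errors below are in root mean square.

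- For small $\kappa$ and every $k$, *Rand Switch* follows an explicit trajectory $P_k$ up to $(2+\epsilon+O(\sqrt\kappa))\sigma_k+O_\epsilon(\log^2n)$. We prove a lower bound $(1-O(\sqrt\kappa))\sigma_k-O(\log^2n)$ for every such graph, and show that the constant 2 cannot be lowered (Result 1).
- For small $\kappa$, we replace $2k$ in (1.1) by $O(k\Delta/m+\log^2n)$. We determine $\|E\|$ up to a constant factor once $\sigma_k$ exceeds a constant times $\log^2n$ (Result 2).
- For *Lazy Switch* with $k=O(m)$, we prove upper bounds of the same order with no degree condition (Result 3).
- For $k\le m$ and small $\Delta^2/m$, we give a polynomial-time spectrum preserving strategy with weighted output and a proved link privacy bound. Among all corrections of *Rand Switch*, its worst-case spectral norm error is optimal up to a constant factor and the $\log^2n$ term (Results 4 and 5).

### 1.2 Organization

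Section 2 computes the expected effect of a switch. Section 3 proves the spectral bounds. Section 4 presents the correction, and Section 5 analyzes privacy. Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Graphs and Switches

### 2.1 Notation

The graph $G$ is simple, with $n\ge4$ vertices, $m\ge4$ edges and degree vector $d$. We write $D=\operatorname{diag}(d)$ and $M=2m$. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n$, and those of $D-A$ are $\mu_1\le\dots\le\mu_n$. Put

$$\theta=e^{-2k/m},\quad \sigma_k^2=(1-\theta^2)\Delta,\quad p=\min\{1,k/m\},\quad q_{ab}=\frac{d_ad_b}{M},\quad w_{ab}=1+q_{ab}.$$

Then $1-\theta\asymp p$, $\sigma_k^2\asymp p\Delta$, $1\le w_{ab}\le M$ and $\Delta/M\le\kappa\le\min\{1,\Delta^2/M\}$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\operatorname{rms}\xi=(\mathbb E\xi^2)^{1/2}$. The product $\circ$ and expressions such as $|X|$, $1-H$ and $\min(1,q)$ are entrywise. The letters $c$ and $C$ denote small and large positive absolute constants. Subscripts show any further dependence.

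Let $\mathcal P$ be the set of symmetric matrices with zero diagonal, entries in $[0,1]$ and row sums $d$. If $z\in[0,1]^n$ has sum at most $\Delta$, then $z^Td\le J$. We apply this to the rows of $P\in\mathcal P$ and of $\min(1,q)$, and bound $\|P^2\|$ by its largest row sum. This gives

$$(Pd)_a\le J,\quad \sum_bq_{ab}\big(P_{ab}+\min(1,q_{ab})\big)\le2\kappa d_a,\quad \|P\|^2\le J,\quad \|P\|_F^2\le M.\tag{2.1}$$

To handle vertices of large degree we use two seminorms,

$$\nu(X)=\frac{\|D^{1/2}Xd\|}{M},\qquad \|X\|_{(q)}=\Big(\sum_{a,b}q_{ab}X_{ab}^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $\nu(X)\le\|X\|_{(q)}$.

### 2.2 The Expected Effect of One Switch

For $P\in\mathcal P$ let $\bar P=\mathbf 1\mathbf 1^T-I-P$ and $r=d+Pd$. Define

$$\begin{aligned}
N^+(P)&=P\bar PP=dd^T-P^2-P^3,\\
N^-(P)&=\bar PP\bar P=M\mathbf 1\mathbf 1^T-r\mathbf 1^T-\mathbf 1r^T+P+2P^2+P^3,\\
4S(P)&=\operatorname{tr}(P\bar PP\bar P)=M^2-2d^Tr+\operatorname{tr}\big[(P+P^2)^2\big].
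\end{aligned}\tag{2.2}$$

When $P$ is a graph, $S$ counts its switches. Of these, $N^+_{ab}$ create a given non-edge $ab$, and $N^-_{ab}$ destroy a given edge $ab$. Set

$$F(P)=\bar P\circ N^+-P\circ N^-,\qquad \Phi(P)=P+\frac{F(P)}{S(P)},\qquad H(P)=\frac{N^++N^-}{S(P)}.$$

Let $A_j$ be the matrix after $j$ switches, and let $\mathbb E_j$ denote expectation given the first $j$ steps. Then $\mathbb E_{j-1}A_j=\Phi(A_{j-1})$. Following the differential equation method [18], we compare $A_k=\widetilde A$ with the deterministic trajectory

$$P_k=\Phi^k(A).$$

Since $0\le\bar P\le1$ and $d_a\le r_a\le2J$, we have

$$0\le N^+_{ab}\le Mq_{ab},\qquad (1-4\kappa)M\le N^-_{ab}\le M,\qquad (1-4\kappa)M^2\le4S\le M^2,\tag{2.3}$$

and $N^+_{ab}+N^-_{ab}\ge M(w_{ab}-4\kappa)$. For $\kappa\le c$ it follows that

$$\frac4M(w_{ab}-4\kappa)\le H_{ab}\le\frac{4w_{ab}}{(1-4\kappa)M}\le16\kappa.\tag{2.4}$$

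Off the diagonal, $\Phi(P)=(1-H)\circ P+N^+/S$ lies in $[0,1]$. The $a$th row sum of $F(P)$ is $(P\bar PP\bar P-\bar PP\bar PP)_{aa}=0$. Hence $\Phi$ maps $\mathcal P$ to itself.

For *Lazy Switch*, define $\Phi^\circ$, $H^\circ$ and $P_k^\circ$ with $M^2/4$ in place of $S$. For $a\ne b$ we have $d_a+d_b\le m+1$, so $0\le H^\circ_{ab}\le1$. Thus $\Phi^\circ$ maps $\mathcal P$ to itself for every graph.

## 3 Spectral Analysis of Edge Switching

### 3.1 Regular Graphs: An Illustrating Example

Let $G$ be $\Delta$-regular with $\Delta=o(n)$, and let $\lambda_*=\max_{i\ge2}|\lambda_i+\Delta/(n-1)|$. Results 1 and 2 below give, for all $i\ge2$,

$$\widetilde\lambda_i\approx\theta\lambda_i,\qquad \widetilde\mu_i\approx\theta\mu_i+(1-\theta)\Delta,$$

with root mean square error $O(\sigma_k+\log^2n)+o(p\lambda_*)$. Switching therefore shrinks the nontrivial spectrum at a known rate and adds noise of size $\sigma_k$.

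If $k\gg n\log^4n$ and $k\lambda_*^2\ll m\Delta$, the noise dominates. In that range

$$\|E\|=(1+o(1))\sqrt{32k/n}$$

in probability, whereas (1.1) gives $2\Delta$.

### 3.2 Theoretical Analysis of Rand Switch

We use Weyl's inequality, the inequality $\|X\circ Y\|\le\|X\|\|Y\|$, and the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices [6]. We also use the following.

**THEOREM 1.** *Freedman's Inequality [15]. Let $(Z_j)$ be a martingale of symmetric $n\times n$ matrices with $Z_0=0$. Suppose its increments satisfy $\|\xi_j\|\le R$ and $\|\sum_j\mathbb E_{j-1}\xi_j^2\|\le v$ almost surely. Then*

$$\mathbb P\big(\max_j\|Z_j\|\ge t\big)\le2n\exp\big(-t^2/(2v+2Rt/3)\big).$$

The first lemma describes how one step propagates an error.

**LEMMA 3.1.** *Let $\kappa\le c$, $B,P\in\mathcal P$, $X=B-P$ and $h=\nu(X)+\sqrt\kappa\|X\|$. Then*

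$$\Phi(B)-\Phi(P)=(1-H(P))\circ X+f/M,\qquad |f|\le U+V+Chq/\sqrt M,$$

*where $U,V$ are nonnegative matrices with*

$$\|U\|_F\le C\sqrt\kappa\|X\|,\qquad \|V\|_F\le Ch,\qquad \|V\|_{(q)}\le C\sqrt\kappa\,h.$$

*For $\Phi^\circ,H^\circ$ this holds for every graph, with $|f|\le U+V$.*

The second lemma is an auxiliary estimate that avoids the factor $\sqrt{\log n}$ in Theorem 1. Inequalities of this kind in other settings appear in [2, 16, 17].

**LEMMA 3.2.** *Let $Y_1,\dots,Y_k$ be adapted symmetric $n\times n$ matrices with entries in $[-1,1]$, each vanishing outside some random $4\times4$ principal submatrix. Suppose that, for deterministic numbers $s_j,v_j,\sigma,\ell$,*

$$\mathbb E_{j-1}Y_j^2\preceq s_jI,\quad \max_{a,b}\mathbb E_{j-1}|(Y_j)_{ab}|\le v_j,\quad \sum_js_j\le\sigma^2,\quad \ell\ge\max\Big\{\log n,\sum_jv_j\Big\}.$$

*Then $Z=\sum_j(Y_j-\mathbb E_{j-1}Y_j)$ satisfies $\operatorname{rms}\|Z\|\le(2+\epsilon)\sigma+C_\epsilon\ell^2$ for every $\epsilon>0$. If moreover $n\to\infty$, $\sigma/\ell^2\to\infty$ and $\sum_j\operatorname{tr}\mathbb E_{j-1}Y_j^2\ge(1-o(1))n\sigma^2$ surely, then $\|Z\|/\sigma\to2$ in probability.*

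We can now state the main result.

**RESULT 1.** *Apply* Rand Switch *to a graph with $\kappa\le c$, for any $k\ge1$.*

*(a) For every $\epsilon\in(0,1)$,*

$$\operatorname{rms}\|\widetilde A-P_k\|\le(2+\epsilon+C\sqrt\kappa)\,\sigma_k+C_\epsilon\log^2n.$$

*The same bound holds for $\operatorname{rms}\max_i|\widetilde\lambda_i-\lambda_i(P_k)|$ and $\operatorname{rms}\max_i|\widetilde\mu_i-\mu_i(D-P_k)|$.*

*(b) For every deterministic matrix $Q$,*

$$\operatorname{rms}\|\widetilde A-Q\|\ge(1-C\sqrt\kappa)\,\sigma_k-C\log^2n.$$

*(c) For regular graphs with $\Delta=o(n)$ and $\sigma_k/\log^2n\to\infty$, we have $\|\widetilde A-P_k\|/\sigma_k\to2$ in probability.*

PROOF. We split the error into a martingale and a remainder that is small even in Frobenius norm.

*Step 1: decomposition.* Let $X_j=A_j-P_j$ and $E_j=A_j-A_{j-1}$. Let $f_j$ come from Lemma 3.1 applied to $A_{j-1},P_{j-1}$. Then $X_0=0$ and

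$$X_j=(1-H(P_{j-1}))\circ X_{j-1}+f_j/M+E_j-\mathbb E_{j-1}E_j.$$

Let $\Omega_j$ be the entrywise product of the matrices $1-H(P_i)$ over $j\le i<k$. It is deterministic. With $Y_j=\Omega_j\circ E_j$, we get

$$X_k=Z+R,\qquad Z=\sum_{j=1}^k(Y_j-\mathbb E_{j-1}Y_j),\qquad R=\frac1M\sum_{j=1}^k\Omega_j\circ f_j.$$

Put $t_j=4(k-j)/M$. By (2.4),

$$e^{-(1+C\kappa)w_{ab}t_j}\le(\Omega_j)_{ab}\le e^{-(w_{ab}-4\kappa)t_j}\le e^{-w_{ab}t_j/2}.\tag{3.1}$$

We use two elementary estimates, valid for $1\le w\le M$:

$$\frac1M\sum_je^{-wt_j/2}\le C\min\{p,1/w\},\qquad we^{-wt_j/2}\le\frac{Ce^{-t_j/4}}{t_j+1/M}.\tag{3.2}$$

*Step 2: the martingale.* By (2.3),

$$\mathbb E_{j-1}|E_j|\le\frac CM(A_{j-1}+q).\tag{3.3}$$

So in Lemma 3.2 we may take $v_j=Ce^{-t_j/4}/(Mt_j+1)$ and $\ell=C\log n$.

Fix a unit vector $u$. For the switch $(a,b,a',b')$ we have $\|E_ju\|^2=2(u_a-u_{a'})^2+2(u_b-u_{b'})^2$. Each switch is described by four such tuples. Summing over all pairs of oriented edges gives

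$$\mathbb E_{j-1}\|E_ju\|^2\le\frac1{S(A_{j-1})}\sum_{a,a'}d_ad_{a'}(u_a-u_{a'})^2\le\frac{8\Delta}{(1-4\kappa)M}.$$

For a coordinate vector $e_a$, counting the switches that destroy an edge at $a$ gives, by (2.3),

$$\mathbb E_{j-1}\|E_je_a\|^2\ge(1-4\kappa)\frac{8d_a}M.$$

To pass from $E_j$ to $Y_j$, write $\Omega_j=e^{-(1-4\kappa)t_j}(1-\Psi)$. By (3.1), $0\le\Psi\le1$ and $\Psi\le C(1+t_j)(\kappa+\min(1,q))$. Each row of $E_j$ has at most two nonzero entries. Hence (3.3) and (2.1) give

$$\mathbb E_{j-1}\|(\Psi\circ E_j)u\|^2\le\frac CM\sum_{a,b}(A_{j-1}+q)_{ab}\Psi_{ab}u_b^2\le C(1+t_j)\frac{\kappa\Delta}M.$$

By Cauchy–Schwarz, $\mathbb E_{j-1}\|Y_ju\|^2$ therefore differs from $e^{-2t_j}\mathbb E_{j-1}\|E_ju\|^2$ by at most $C\sqrt\kappa\,e^{-t_j}\Delta/M$. Thus we may take

$$s_j=\frac{8\Delta}M\big(e^{-2t_j}+C\sqrt\kappa\,e^{-t_j}\big).$$

Since $\frac8M\sum_je^{-2t_j}=(1+O(1/M))(1-\theta^2)$, we obtain

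$$\sum_js_j\le(1+C\sqrt\kappa)\sigma_k^2,\qquad \sum_j\mathbb E_{j-1}\|Y_je_a\|^2\ge(1-C\sqrt\kappa)\sigma_k^2\ \text{ if }d_a=\Delta.\tag{3.4}$$

Lemma 3.2 now gives

$$\operatorname{rms}\|Z\|\le(2+\epsilon+C\sqrt\kappa)\sigma_k+C_\epsilon\log^2n.\tag{3.5}$$

We also need $\nu(Z)$. This seminorm comes from a bilinear form for which martingale increments are orthogonal, and $\nu(Y_j)^2\le2\Delta\|Y_j\|_{(q)}^2/M$. By (3.1)–(3.3) and (2.1), $\sum_j\mathbb E\|Y_j\|_{(q)}^2\le C\kappa M$. Hence

$$\operatorname{rms}\nu(Z)\le C\sqrt{\kappa\Delta}.\tag{3.6}$$

*Step 3: the remainder.* Let

$$x=\max_{j\le k}\operatorname{rms}\|X_j\|,\qquad y=\max_{j\le k}\operatorname{rms}\nu(X_j),\qquad \bar h=y+\sqrt\kappa\,x.$$

We bound the contributions to $R$ of the three terms in Lemma 3.1. All bounds are in root mean square and use Minkowski's inequality, (3.1) and (3.2).

- The terms $U$ contribute at most $Cp\sqrt\kappa\,x$ in Frobenius norm. In $\|\cdot\|_{(q)}$ they contribute at most
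$$\frac{C\sqrt\kappa\,x}M\sum_je^{-t_j/8}(t_j+1/M)^{-1/2}\le C\sqrt\kappa\,x.$$
- The terms $V$ contribute at most $Cp\bar h$ and $C\sqrt\kappa\,\bar h$ in these two norms.
- The last terms contribute at most $C\bar hM^{-1/2}\min(1,pq_{ab})$ to entry $(a,b)$. We have $\sum_{a,b}q_{ab}=M$ and $\sum_{a,b}q_{ab}\min(1,q_{ab})\le2\kappa M$. So they contribute at most $C\sqrt p\,\bar h$ and $C\sqrt\kappa\,\bar h$ in the two norms.

Therefore $\operatorname{rms}\|R\|_F\le C\sqrt p\,\bar h$ and $\operatorname{rms}\nu(R)\le C\sqrt\kappa(x+y)$. These estimates, (3.5) and (3.6) also hold with any $k'\le k$ in place of $k$. Taking maxima,

$$x\le C(\sqrt\Delta+\log^2n+y+\sqrt\kappa\,x),\qquad y\le C\sqrt\kappa(\sqrt\Delta+x+y).$$

For $\kappa\le c$ the second inequality gives $y\le C\sqrt\kappa(\sqrt\Delta+x)$. The first then gives $x\le C(\sqrt\Delta+\log^2n)$. Hence

$$\operatorname{rms}\|R\|_F\le C\sqrt\kappa(\sigma_k+\log^2n).\tag{3.7}$$

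*Step 4: conclusion.* Part (a) follows from (3.5), (3.7) and Weyl's inequality, since switching does not change $D$.

For (b), take $d_a=\Delta$. We have $\|\mathbb E_{j-1}Y_j\|_F^2\le16v_j$. Orthogonality of the increments and (3.4) then give

$$\mathbb E\|Ze_a\|^2\ge(1-C\sqrt\kappa)\sigma_k^2-C\log n.$$

The mean of a random vector minimizes its mean square distance, so

$$\operatorname{rms}\|\widetilde A-Q\|\ge\operatorname{rms}\|(Z+R-\mathbb ER)e_a\|\ge\operatorname{rms}\|Ze_a\|-\operatorname{rms}\|R\|_F.$$

Together with (3.7), this proves (b).

In (c), $\kappa=\Delta/n\to0$ and (3.4) applies to every vertex. The last part of Lemma 3.2 and (3.7) finish the proof. ∎

Part (a) fails if the degree condition is simply dropped. Take a regular graph on $N$ vertices with degree a small constant times $N$, and let $k$ be its number of edges. Add $N^2$ vertices adjacent to everything. No switch can use a new vertex, so by (b) for the small graph the fluctuation is at least of order $\sqrt N$. Yet the enlarged graph has $\sigma_k=O(1)$.

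### 3.3 The Size of the Perturbation

Let $P^*$ maximize $-\sum_{a<b}(P_{ab}\log P_{ab}+\bar P_{ab}\log\bar P_{ab})$ over $\mathcal P$. This is the maximum entropy matrix of [3]. For regular graphs it equals $\frac{\Delta}{n-1}(\mathbf 1\mathbf 1^T-I)$. Put $\eta=\Delta/\sqrt M$.

**RESULT 2.** *For* Rand Switch *and any $k\ge1$ the following hold.*

*(a) If $\kappa\le c$, then $\operatorname{rms}\|E\|\le C(k\Delta/m+\log^2n)$. If also $\sigma_k\ge C\log^2n$, then $\operatorname{rms}\|E\|\asymp\|P_k-A\|+\sigma_k$.*

*(b) If $\Delta^2\le cm$, then $\|P_k-\theta A-(1-\theta)P^*\|\le C\eta p\|A-P^*\|$. If also $\sigma_k\ge C\log^2n$, then*

$$\operatorname{rms}\|E\|\asymp p\,\|A-P^*\|+\sqrt{p\Delta}.$$

PROOF. By (2.3), the rows of $|\Phi(P)-P|$ sum to at most $C\Delta/m$. So $\|P_k-A\|\le Ck\Delta/m$, and the upper bounds in (a) follow from Result 1(a). When $\sigma_k\ge C\log^2n$, Result 1 also gives $\operatorname{rms}\|E\|\ge\sigma_k/2$ and $\operatorname{rms}\|E\|\ge\|P_k-A\|-4\sigma_k$. These two bounds give the lower bound in (a).

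For (b), let $B,P\in\mathcal P$ and $X=B-P$. We have $\kappa\le\eta^2$, $\nu(X)\le\eta\|X\|$ and $\|q\|_F\le\Delta$. Hence $\|f\|\le C\eta\|X\|$ in Lemma 3.1. By (2.2),

$$S(P)\,H(P)\circ X=MX+DXD-\operatorname{diag}(r)X-X\operatorname{diag}(r)+(P+P^2)\circ X.$$

The terms after $MX$ have norm at most $C\Delta^2\|X\|$. It follows that

$$\|\Phi(B)-\Phi(P)-e^{-4/M}X\|\le C\eta\|X\|/M.$$

In particular, $\Phi$ contracts the spectral norm by a factor $e^{-2/M}$. Summing the errors of $k$ steps gives

$$\|\Phi^k(B)-\Phi^k(P)-\theta(B-P)\|\le C\eta\frac kMe^{-2k/M}\|B-P\|\le C\eta p\|B-P\|.\tag{3.8}$$

Next we check that $\Phi(P^*)=P^*$. We have

$$F(P)_{ab}=\sum_{a',b'}\big(\bar P_{ab}P_{ba'}\bar P_{a'b'}P_{b'a}-P_{ab}\bar P_{ba'}P_{a'b'}\bar P_{b'a}\big).$$

Terms with a repeated vertex vanish. Suppose that the two products differ for four distinct vertices. The larger one is positive. So, staying in $\mathcal P$, we can slightly lower the two entries that appear in it as factors $P$ and raise the other two. The derivative of the entropy in this direction is the logarithm of the ratio of the products, which lies in $(0,\infty]$. This is impossible at $P^*$.

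Now take $B=A$ and $P=P^*$ in (3.8). This proves the first claim of (b) and shows that $\|P_k-A\|\asymp p\|A-P^*\|$. Part (a) gives the second claim. ∎

### 3.4 Arbitrary Graphs

**RESULT 3.** *Apply* Lazy Switch *to any graph, with $k\le Lm$. Then*

$$\operatorname{rms}\|\widetilde A-P_k^\circ\|\le C_L\big(\sqrt{k\Delta/m}+\log^2n\big),\qquad \operatorname{rms}\|E\|\le C_L\big(k\Delta/m+\log^2n\big).$$

PROOF. Use the decomposition of Step 1 with $\Phi^\circ$. Only off-diagonal entries matter. Since $\kappa\le1$ and $t_j\le2L$, they satisfy $0\le\Omega_j\le\min(1,e^{8L}e^{-wt_j/2})$.

Estimate (3.3) still holds. It gives $s_j=C\Delta/M$, $\ell=C_L\log n$ and, as in (3.6), $\operatorname{rms}\nu(Z)\le C_L\sqrt\Delta$. By Lemma 3.2, $\operatorname{rms}\|Z\|\le C_L(\sqrt{k\Delta/m}+\log^2n)$.

Let $z_j=\operatorname{rms}\|X_j\|+\operatorname{rms}\nu(X_j)$. Lemma 3.1 gives $\operatorname{rms}\|f_j\|_F\le Cz_{j-1}$. By the second estimate in (3.2), for every $j\le k$,

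$$z_j\le C_L(\sqrt\Delta+\log^2n)+C_L\sum_{i<j}\frac{z_i}{\sqrt{M(j-i)}}.$$

Multiply by $e^{-\gamma j/M}$ and maximize over $j$. Since $\sum_{l\ge1}e^{-\gamma l/M}/\sqrt{Ml}\le\sqrt{\pi/\gamma}$, a large $\gamma=\gamma(L)$ absorbs the sum. Thus $\max_jz_j\le C_L(\sqrt\Delta+\log^2n)$.

Finally, $\operatorname{rms}\|R\|_F\le C(k/M)\max_jz_j$, which proves the first bound. The second follows from $\|P_k^\circ-A\|\le4k\Delta/m$. ∎

## 4 Spectrum Preserving Randomization

### 4.1 Algorithm

Results 1 and 2 show that the damage beyond $\sigma_k$ is a deterministic drift, which can be undone. Reconstructing features from a randomized graph was proposed in [19] for edge additions and deletions. Here we invert $\Phi^k$ approximately.

**ALGORITHM 4.1.** Corrected Switch

Input: graph $G$, number of switches $k\le m$

1. Obtain $\widetilde A$ by *Rand Switch*, and set $Q=\widetilde A$.
2. Repeat Rows 3 and 4 a total of $\lceil\log_2n\rceil$ times.
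3. Find $Q'\in\mathcal P$ minimizing $\|\theta(Q'-Q)+\Phi^k(Q)-\widetilde A\|$ up to additive error 1.
4. Set $Q=Q'$.
5. Release $\widehat A=Q$.

Row 3 minimizes a convex function over a rational polytope. The map $\Phi$ has a polynomial Lipschitz constant near $\mathcal P$, so polynomially many bits suffice to evaluate $\Phi^k$. The algorithm therefore runs in polynomial time. Its output is a weighted graph with weights in $[0,1]$ and exactly the original degrees.

### 4.2 Accuracy

**RESULT 4.** *If $\Delta^2\le cm$ and $k\le m$, then*

$$\operatorname{rms}\|\widehat A-A\|\le C\big(\sqrt{k\Delta/m}+\log^2n\big).$$

*The same bound holds for the largest error in any adjacency or Laplacian eigenvalue.*

PROOF. Here $\theta\ge e^{-2}$, so we may assume that the factor $C\eta p$ in (3.8) is at most $\theta/4$. Let $\chi=\|\widetilde A-P_k\|$. At the feasible point $A$, the objective in Row 3 is at most $\chi+\frac\theta4\|Q-A\|$. The triangle inequality then gives

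$$\|Q'-A\|\le\frac{2\chi+1}\theta+\frac12\|Q-A\|.$$

Initially $\|Q-A\|\le n$. Hence $\|\widehat A-A\|\le(4\chi+2)/\theta+1$. Now apply Result 1(a) and Weyl's inequality. ∎

For example, take $k=m$ and a regular graph with $\lambda_2\ge\Delta/2$ and $\log^4n\ll\Delta\ll n$. *Rand Switch* moves $\lambda_2$ and $\mu_2$ by order $\Delta$. After correction, every eigenvalue has error $O(\sqrt\Delta)$.

Replacing $\widehat A$ by a nearest simple graph in $\mathcal P$ at most doubles the spectral norm error. We do not claim that this last step is efficient.

## 5 Privacy Analysis

After Row 1, Algorithm 4.1 uses only $\widetilde A$ and $k$. An attacker who sees $\widetilde A$ could run it too, so the correction discloses nothing further. The next result bounds what any such release reveals.

**RESULT 5.** *Fix $k$ and a degree sequence with $\kappa\le c$. Let $W$ be any matrix computed, possibly at random, from the output $\widetilde A$ of* Rand Switch.

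*(a) If the attacker's prior is uniform on the graphs with these degrees, then for every pair $a\ne b$,*

$$\mathbb P(A_{ab}=1\mid W)\le(1-4\kappa)^{-3}\big(\theta^{1-4\kappa}+d_ad_b/M\big).$$

*(b) For some graph with these degrees, $\operatorname{rms}\|W-A\|\ge(1-C\sqrt\kappa)\sigma_k-C\log^2n$.*

PROOF. *Rand Switch* is the simple random walk on the graphs with degrees $d$, where two graphs are adjacent if they differ by a switch. It is reversible with respect to $\pi\propto S$. Under the prior $\pi$, the conditional law of $A$ given $\widetilde A$ is therefore that of $k$ switches started from $\widetilde A$. Applying Result 1(b) conditionally on $\widetilde A$ and $W$ proves (b).

For (a), let $u_j$ be the probability that $ab$ is an edge after $j$ switches from $\widetilde A$. By (2.3),

$$u_j\le\Big(1-\frac{4(1-4\kappa)}M\Big)u_{j-1}+\frac{4q_{ab}}{(1-4\kappa)M}.$$

So $u_k\le\theta^{1-4\kappa}+(1-4\kappa)^{-2}q_{ab}$. By the bounds on $S$ in (2.3), replacing $\pi$ by the uniform prior multiplies posterior probabilities by at most $(1-4\kappa)^{-1}$. Averaging over $\widetilde A$ given $W$ proves (a). ∎

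Part (b) shows that the spectral norm bound in Result 4 is optimal among corrections of *Rand Switch*, up to a constant factor and the additive term. Part (a) is a Bayesian guarantee of the kind sought in [20]. It is not differential privacy.

## 6 Conclusion and Future Work

For graphs with small $\kappa$, we have separated the spectral effect of any number of random switches into an explicit drift and a fluctuation. The fluctuation has order $\sigma_k$ whenever $\sigma_k\gg\log^2n$. For $k\le m$ and small $\Delta^2/m$, the drift can be removed at no cost in privacy.

Several questions remain. We do not know the best additive term, or the behavior for large $\kappa$ beyond Result 3. It would be useful to round the corrected graph efficiently to a simple graph with the same degrees and error. The *Spctr Switch* heuristic itself is not analyzed here.

## A Proof of the Lemmas

### A.1 Propagation of Errors

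We prove Lemma 3.1. Write $\delta N^\pm=N^\pm(B)-N^\pm(P)$. The stated identity holds with

$$f=\frac M{S(P)}\big(\bar B\circ\delta N^+-B\circ\delta N^-\big)+MF(B)\Big(\frac1{S(B)}-\frac1{S(P)}\Big).\tag{A.1}$$

We have $B^3-P^3=B^2X+BXP+XP^2$, and a similar identity holds for each power. By (2.1), the matrices $B^3-P^3$, $B^2-P^2$ and $B\circ X$ have Frobenius norm at most $C\sqrt{JM}\|X\|$. In the same way, $|\operatorname{tr}(B^i-P^i)|\le CM\sqrt J\|X\|$ for $i=3,4$. This also holds for $i=2$, because $|X_{ab}|\le\|X\|$ and the entries of $B+P$ sum to $2M$.

By Cauchy–Schwarz, $|d^TXd|\le M^{3/2}\nu(X)$. So (2.2) gives $|S(B)-S(P)|\le CM^{3/2}h$. Also $|F(B)|\le M(B+q)$ and $S\ge M^2/8$. Hence the last term of (A.1) is entrywise at most $Ch(B+q)/\sqrt M$ in absolute value.

By (2.2), we may therefore take

$$U=\frac CM\big(|B^3-P^3|+|B^2-P^2|+|B\circ X|\big),\qquad V_{ab}=CB_{ab}\Big(\frac{|(Xd)_a|+|(Xd)_b|}M+\frac h{\sqrt M}\Big).$$

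The bound on $U$ follows from the Frobenius estimates above. The two bounds on $V$ follow from $\sum_bB_{ab}=d_a$ and $\sum_bq_{ab}B_{ab}\le\kappa d_a$.

For $\Phi^\circ$, the denominator is the constant $M^2/4$. The last term of (A.1) is then absent, and no condition on $\kappa$ is used. ∎

### A.2 The Martingale Estimate

We prove Lemma 3.2 by building a positive definite matrix that acts as a resolvent of $Z$. The idea draws on the barrier method [4], Lehner's formula [9] and the method of characteristics [13].

*Normalization.* Fix $g,\delta\in(0,1)$. Constants in $O(\cdot)$ may depend on both. Assume $\sigma\ge C_0\ell^2$, where $C_0=C_0(g,\delta)$ is large. Since $\|Y_j\|\le4$, we may assume $s_j\le16$.

Divide $Y_j$ by $\sigma$ and $s_j$ by $\sigma^2$, keeping their names. Put $\bar Y_j=\mathbb E_{j-1}Y_j$, $\xi_j=Y_j-\bar Y_j$ and $\rho=8/\sigma$. Then $\|\xi_j\|\le\rho$, $s_j\le\rho^2$ and $\sum_js_j\le1$. As $Y_j$ has at most 16 nonzero entries, Cauchy–Schwarz gives, for predictable vectors $u,u'$,

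$$\mathbb E_{j-1}(u^T\xi_ju')^2\le\rho^2v_j\|u\|^2\|u'\|^2,\qquad \|\bar Y_j\|_F^2\le\rho^2v_j.\tag{A.2}$$

*The process.* Set

$$\alpha_j=\Big(\frac2{1+g^2}-\sum_{i\le j}s_i\Big)^{-1},\qquad \alpha=\frac{1+g^2}{1-g^2},\qquad \beta=\frac\delta\alpha,\qquad K=1+\frac{4\ell}\beta.$$

Then $g^2<\alpha_0\le\alpha_j\le\alpha$ and $\alpha_j-\alpha_{j-1}\ge s_j\alpha_{j-1}^2$. Both $\rho K^2$ and $\rho K\ell$ are $O(1/C_0)$, so we can make them as small as needed. Define

$$\Gamma_0=gI,\qquad \zeta_j=\xi_j-\delta s_jI,\qquad \Gamma_j=\Gamma_{j-1}+\Gamma_{j-1}\zeta_j\Gamma_{j-1}.$$

Call time $j$ *good* if the following hold for all unit vectors $u$ with at most four nonzero entries:

$$\text{(i) } 0\prec\Gamma_j\preceq KI,\qquad \text{(ii) } |u^T\Gamma_ju-g|\le2\delta\alpha,\qquad \text{(iii) } \|\Gamma_ju\|^2\le\alpha_j.$$

Time 0 is good. We stop all processes at the first time that is not good, and show that such a time is unlikely to exist.

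Suppose $j-1$ is good. Write $\Gamma=\Gamma_{j-1}$, $\Gamma'=\Gamma-\delta s_j\Gamma^2$ and $\Xi=\Gamma\xi_j\Gamma$, so that $\Gamma_j=\Gamma'+\Xi$. The matrix $\Lambda=\Gamma^{1/2}\zeta_j\Gamma^{1/2}$ has norm at most $2\rho K\le1/2$, so $\Gamma_j\succ0$. Every vector in the range of $Y_j$ has at most four nonzero entries. Hence (iii) gives

$$\mathbb E_{j-1}\xi_j\Gamma^2\xi_j\preceq\mathbb E_{j-1}Y_j\Gamma^2Y_j\preceq\alpha_{j-1}s_jI.\tag{A.3}$$

*Condition (i).* Since $\|\beta\Xi\|\le1$, (A.3) gives

$$\mathbb E_{j-1}e^{\beta\Xi}\preceq I+\beta^2\mathbb E_{j-1}\Xi^2\preceq e^{\beta\delta s_j\Gamma^2}.$$

By Golden–Thompson, the stopped process $\operatorname{tr}e^{\beta\Gamma_j}$ is a supermartingale. By the maximal inequality, (i) fails with probability at most $ne^{\beta(g-K)}\le e^{-3\ell}$.

*Conditions (ii) and (iii).* For $u$ as above,

$$\begin{aligned}
u^T(\Gamma_j-\Gamma)u&=-\delta s_j\|\Gamma u\|^2+(\Gamma u)^T\xi_j\Gamma u,\\
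\|\Gamma_ju\|^2-\|\Gamma u\|^2&\le2(\Gamma'\Gamma u)^T\xi_j\Gamma u+\|\Xi u\|^2.
\end{aligned}$$

The second line uses that $\Gamma'$ commutes with $\Gamma$ and $0\preceq\Gamma'\preceq\Gamma$. The conditional means of the first right side sum to a number in $[-\delta\alpha,0]$. By (A.3), the second right side has conditional mean at most $s_j\alpha_{j-1}^2\le\alpha_j-\alpha_{j-1}$.

Centering the two right sides gives two scalar martingales. We have $\|\Gamma'\Gamma u\|\le K\sqrt\alpha$ and $\|\Xi u\|^2\le\rho^2K^2\alpha$. With (A.2) and (A.3), both martingales therefore have increments $O(\rho K)$ and total conditional variance $O(\rho^2K^2\ell)$.

Apply Theorem 1 in dimension one, to all vectors $u=e_a$ and $u=(e_a+e_b)/\sqrt2$. Outside an event of probability $e^{-3\ell}$, all these martingales stay $O(\rho K\ell)$. They are quadratic forms in $u$, so polarization extends the bound to all unit vectors with at most four nonzero entries. For large $C_0$ the bound is below $\min\{\delta\alpha,\alpha_0-g^2\}$. Then (ii) and (iii) never fail.

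*Inversion.* We have the exact identity

$$\Gamma_j^{-1}=\Gamma^{-1}-\zeta_j+\zeta_j\Gamma^{1/2}(I+\Lambda)^{-1}\Gamma^{1/2}\zeta_j.\tag{A.4}$$

In the semidefinite order, its last term lies between $(1\pm4\rho K)\zeta_j\Gamma\zeta_j$. Moreover,

$$\mathbb E_{j-1}\zeta_j\Gamma\zeta_j=\mathbb E_{j-1}Y_j\Gamma Y_j-\bar Y_j\Gamma\bar Y_j+\delta^2s_j^2\Gamma.$$

By (ii) and (A.2), the sum of these conditional means is at most $(g+2\delta\alpha+\rho^2K)I$. Its trace is at least $g\sum_j\operatorname{tr}\mathbb E_{j-1}Y_j^2-2\delta\alpha n-\rho^2K\ell$.

Each $\zeta_j\Gamma\zeta_j$ is positive semidefinite with norm at most $4\rho^2K$, so their total conditional variance is $O(\rho^2K)$. By Theorem 1, their sum is within $O(\sqrt{\rho^2K\ell})$ of the sum of the conditional means, except with probability $e^{-3\ell}$.

We now sum (A.4). With probability at least $1-3e^{-3\ell}$, all times are good and

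$$Z+\Gamma_k^{-1}=g^{-1}I+T,\qquad 0\preceq T\preceq(g+4\delta\alpha)I,\qquad \operatorname{tr}T\ge g\sum_j\operatorname{tr}\mathbb E_{j-1}Y_j^2-4\delta\alpha n.\tag{A.5}$$

*Upper bound.* By (A.5), $Z\preceq(g^{-1}+g+4\delta\alpha)I$. Choose $g$ near 1, and then $\delta$ small, to make this at most $(2+\epsilon)I$. Apply the same argument to $-Z$. If $\sigma<C_0\ell^2$, first replace $\sigma$ by $C_0\ell^2$. In the original scale we obtain

$$\mathbb P\big(\|Z\|>(2+\epsilon)\sigma+C_\epsilon\ell^2\big)\le e^{-\ell}.$$

This also holds for every larger $\ell$. Integrating the tail gives the root mean square bound.

*The limit.* Return to the normalized scale, under the additional hypotheses of the lemma. Fix $g$ and let $z=g+g^{-1}>2$. By the upper bound, $\mathcal R=(zI-Z)^{-1}$ has norm at most $2/(z-2)$ with probability tending to one. By (A.5),

$$\mathcal R-\Gamma_k=\mathcal R(T-gI)\Gamma_k,\qquad \frac1n\|T-gI\|_F^2\le C_g\delta+o(1).$$

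By (ii) and (iii), $|\frac1n\operatorname{tr}\Gamma_k-g|\le2\delta\alpha$ and $\|\Gamma_k\|_F^2\le\alpha n$. Since $\delta$ is arbitrary, Cauchy–Schwarz shows that $\frac1n\operatorname{tr}\mathcal R\to g$ in probability.

The map $g+g^{-1}\mapsto g$ is the Stieltjes transform of the semicircle law on $[-2,2]$. Hence the empirical spectral distribution of $Z$ converges to that law in probability. This gives $\|Z\|\ge2-o(1)$, which matches the upper bound. ∎
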